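\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}

\title{Online Nonstochastic Control of Unknown Systems:\\ Logarithmic Regret Exactly When the Range Is Known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online control of an unknown, partially observed and possibly unstable linear system under adversarial disturbances and adversarial strongly convex costs. Regret is measured against the best stabilizing linear controller in hindsight. Existing logarithmic bounds for this problem require known dynamics. We show that only one feature of the dynamics has to be known: the \emph{range}, the set of finite-energy signals that the noise-free plant can produce in the penalized variables. For every compact, smoothly connected family of plants satisfying standard regularity conditions, the minimax regret is $\Theta(\log^2T)$ if all members have the same range, and $\Theta(\sqrt T)$ otherwise. The logarithmic rate is attained by a deterministic least squares controller that needs neither a model nor an initial stabilizing gain. In particular, unknown square minimum-phase plants of relative degree one admit logarithmic regret for output costs. For state costs, the criterion is the classical matching condition of adaptive control.
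\end{abstract}

\section{Introduction}

We consider online control of the partially observed linear dynamical system (LDS)
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,
\end{equation}
with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, output $y_t\in\mathbb R^p$ and bounded \emph{nonstochastic} disturbances $w_t,v_t$. The plant $P=(A,B,C)$ is unknown, $A$ may be unstable, and no stabilizing controller is supplied. In each round the learner pays a convex cost of the \emph{penalized variables} $o_t=E\xi_t$, where $\xi_t=(y_t,u_t)$ and $E$ is a known matrix. The choice $E=I$ penalizes outputs and inputs, as in linear quadratic control. The choice $E=[I\ \,0]$ penalizes outputs only, as in regulation and tracking.

With strongly convex costs, polylogarithmic regret is attainable when the plant is known \cite{FS20,Sim20}. When it is unknown, the available guarantee is $\widetilde O(\sqrt T)$ \cite{Sim20,CH21}, and order $\sqrt T$ is unavoidable for some families of plants \cite{SF20,CCK20}. Prediction behaves differently. Pai and Zheng \cite{PZ26} obtain $O(\log^2T)$ regret against all strongly stable Luenberger predictors, and for a large class of systems their method uses no model. It works because a predictor can be evaluated on the observed data. A controller would have generated different data, and existing methods identify the plant in order to reconstruct them. This leads us to ask: \emph{how much must be known about a linear system to control it with logarithmic regret under nonstochastic disturbances?}

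\textbf{Our Contribution.} The answer is the \emph{range} of the plant: the set of signals $E\xi$, where $\xi$ runs over the finite-energy noise-free trajectories that start at rest. Theorem~\ref{thm:main} shows that the minimax regret over a compact, smoothly connected family of regular plants is
\[
\Theta(\log^2T)\ \text{ if all its plants have the same range},\qquad \Theta(\sqrt T)\ \text{ otherwise}.
\]
The range often says very little about the plant. For a single-input single-output plant with output costs, it records only the delay and the zeros outside the unit disc. The poles, the other zeros, the order, and the size and sign of the gain can all be unknown. For state costs, a common range means that the uncertainty is matched. When $E=I$, the range determines the transfer function, so even one continuously varying parameter of that function forces regret $\sqrt T$.

The upper bounds reduce control to regression. The trajectory that a stabilizing controller \emph{would have} produced is the residual of a stable linear filter applied to the learner's \emph{actual} trajectory. We learn this filter by least squares and play the input that makes its output zero. The resulting regret is $O(\log^2T+\varepsilon^2T)$ plus a probing cost, where $\varepsilon$ measures the error in the assumed range (Theorem~\ref{thm:reduction}). For a known range, the bound and the algorithm are free of the hidden dimension $n$ (Theorem~\ref{thm:free}). For the converse, we show that an adversary can exploit \emph{every} first-order motion of the range (Theorem~\ref{thm:sqrt}). To our knowledge, these are the first logarithmic regret bounds for nonstochastic control of unknown systems, and the first characterization of when they exist.

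\textbf{Related Work.} Online nonstochastic control was introduced in \cite{ABHKS19}. For unknown systems and general convex costs, \cite{HKS20,SSH20} obtain $\widetilde O(T^{2/3})$ regret. The closest work is that of Simchowitz \cite{Sim20}, who treats strongly convex costs with $E=I$. He proves polylogarithmic regret for known plants, and $\widetilde O(\sqrt T)$ regret for unknown plants given a stabilizing controller and an oblivious adversary. Chen and Hazan \cite{CH21} remove the stabilizing controller for fully observed controllable systems and leave stabilizable systems open. Our $O(\sqrt T)$ bound covers stabilizable, detectable plants and adaptive adversaries, and has no logarithmic factor.

\emph{Logarithmic Regret under Stochastic Noise.} The self-tuning regulator \cite{AW73} and its variants achieve logarithmic regret for minimum-phase plants with martingale noise \cite{LW87,Guo95,SMKK24}. In stochastic linear quadratic control, fast rates are possible when $B$ is known \cite{CCK20}. More generally, they depend on whether the optimal controller can be identified from its own closed-loop data \cite{ZS25,Liu26,VZL26}. In these works the benchmark is a single controller determined by the noise law. An adversary can conceal parameter changes inside the disturbance, and our criterion is accordingly different. For example, knowing $B$ no longer suffices when $E=I$.

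\emph{Sources of Our Techniques.} We treat the benchmark as a finite-memory regression, following \cite{PZ26,GLSZZ20}. Setting a fitted prediction to zero is the self-tuning principle of \cite{AW73}. Filtering regressors through the delay and the unstable zeros is used in retrospective cost adaptive control \cite{RXB17}. The filter in Lemma~\ref{lem:residual} is built from the classical parallel projection of a feedback loop \cite{DGS93}. Our update is a variant of online Newton step \cite{HAK07} and of Semi-ONS \cite{Sim20}, whose analysis also controls movement in an adaptive norm and gives a quadratic sensitivity to model error. Probing with geometrically growing impulses comes from \cite{CH21}. Lower bounds from two plants that look alike in closed loop appear in \cite{SF20,CCK20,ZS25}.

\textbf{Organization.} Section~\ref{sec:setup} defines the range and states the main theorem. Section~\ref{sec:stls} gives the reduction and the algorithm. Section~\ref{sec:design} derives the two upper bounds, and Section~\ref{sec:lower} gives the matching lower bounds. Section~\ref{sec:conclusion} lists open questions. The appendix contains the remaining proofs.

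\textbf{Notation.} Signals are indexed by $t\ge1$ and vanish for $t\le0$. For signals written without a time index, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $\ell_2$. For matrices, $\|\cdot\|$ is the operator norm. The symbol $q$ denotes the unit delay. A \emph{filter} is a formal series $f=\sum_{k\ge0}f^{[k]}q^k$ with real matrix coefficients, acting by convolution. We identify each column of a filter with its impulse response, started at time $1$, and put $\|f\|_1=\sum_k\|f^{[k]}\|$.

For $R\ge1$, a filter is \emph{$R$-stable} if $\|f^{[k]}\|\le Re^{-k/R}$ for all $k$, which implies $\|f\|_1\le2R^2$. It is \emph{stable} if this holds for some $R$. The sum or product of two $R$-stable filters is $\poly(R)$-stable, where $\poly$ always denotes a universal polynomial. A stable filter $U$ is \emph{inner} if $\|Ud\|=\|d\|$ for all $d\in\ell_2$. In that case every stable $f$ satisfies
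\begin{equation}\label{eq:inner}
f^{[k]}=\sum_{j\ge0}(U^{[j]})^\tr(Uf)^{[k+j]},\qquad\text{and hence}\qquad \|f\|_1\le\|U\|_1\|Uf\|_1 .
\end{equation}

\section{Problem Formulation}\label{sec:setup}

Fix $E$ with $\|E\|\le1$. We use the usual conditions of $\mathcal H_2$ control.

\begin{assumption}[Regular Plants]\label{as:reg}
(i) $(A,B)$ is stabilizable; (ii) $(A,C)$ is detectable; (iii) there is no nonzero $(x,u)\in\mathbb C^{n+m}$ such that $E(Cx,u)=0$ and $Ax+Bu=\lambda x$ for some $|\lambda|=1$.
\end{assumption}

Condition (iii) says that every sustained oscillation is visible in the cost. It follows from (ii) when $E=I$. For a square plant with output costs, it excludes zeros on the unit circle.

\textbf{Interaction Protocol.} The system starts at $x_1=0$. In round $t=1,\dots,T$, the adversary picks $v_t$, and the learner sees $y_t$ and picks $u_t$. The adversary then reveals a cost $c_t$ and picks $w_t$, and the learner pays $c_t(o_t)$. The adversary may adapt to the past, subject to $\|w_t\|,\|v_t\|\le1$. Each $c_t$ is differentiable and $\alpha$-strongly convex for a known $\alpha\in(0,2]$, with $\|\nabla c_t(o)\|\le2(1+\|o\|)$. Tracking costs $\|o-r_t\|^2$ with $\|r_t\|\le1$ satisfy these conditions. We assume $T\ge3$.

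\textbf{Competing with Linear Controllers.} A linear controller is a filter $K$, applied as $u=Ky$. On the realized disturbances it produces a trajectory
\[
\xi^K=\Phi^ww+\Phi^vv,\qquad o^K=E\xi^K,
\]
where the filters $\Phi^w,\Phi^v$ are its closed-loop responses. Let $\cK_\kappa(P)$ be the set of controllers for which both responses are $\kappa$-stable. There is no restriction on the order of $K$, and every stabilizing linear dynamic controller belongs to this class for large $\kappa$. The regret is
\[
\Reg_T(K)=\sum_{t=1}^Tc_t(o_t)-\sum_{t=1}^Tc_t(o^K_t).
\]
For a family $\cP$ of plants, the minimax regret is
\[
V_T(\cP)=\inf_{\text{learner}}\ \sup_{P\in\cP}\ \sup_{\text{adversary}}\ \EE\sup_{K\in\cK_\kappa(P)}\Reg_T(K).
\]
The learner knows $\cP,E,\kappa,\alpha,T$ and may randomize. We require it to keep $\|\xi_t\|\le e^{\sqrt T}$ on all plants in $\cP$. This requirement rules out lowering the cost by letting an unpenalized signal explode, which the comparators cannot do.

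\textbf{The Range of a Plant.} Let $G=qC(I-qA)^{-1}B$ be the transfer function. A trajectory $\xi=(y,u)$ is \emph{free} if $y=Gu$.

\begin{definition}[Range]
The range of $P$ is $\cR(P)=\{E\xi:\ \xi\in\ell_2\text{ is free}\}$.
\end{definition}

\begin{definition}[Coordinates]
Stable filters $Z$ and $Y$, of sizes $(p+m)\times m$ and $m\times(p+m)$, are \emph{coordinates} for $P$ if the columns of $Z$ are free and $YZ=I$.
\end{definition}

This is a coprime factorization in graph form \cite{Vid85}. Write $Z=(GZ^u,Z^u)$. Since $G^{[0]}=0$, the identity $YZ=I$ forces the constant coefficient of $Z^u$ to be invertible. Thus every free trajectory, square summable or not, has the form $\xi=Zd$, and necessarily $d=Y\xi$. It follows that $\cR(P)=EZ\ell_2$.

\begin{lemma}[Inner Generator]\label{lem:inner}
Let $\cP$ be a compact set of regular plants with a common range. There are an inner filter $U$ and a number $R$ such that every $P\in\cP$ has $R$-stable coordinates with $EZ=U$.
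\end{lemma}

The proof is in Appendix~\ref{app:setup}. We can now state the main result.

\begin{theorem}[Minimax Regret]\label{thm:main}
Let $\cP$ be a nonempty compact set of regular plants with common dimensions. There is $\kappa_0$ such that the following hold for every fixed $\kappa\ge\kappa_0$, as $T\to\infty$.
\begin{enumerate}
\item[(i)] $V_T(\cP)=\Omega(\log^2T)$ and $V_T(\cP)=O(\sqrt T)$.
\item[(ii)] If all plants in $\cP$ have the same range, then $V_T(\cP)=\Theta(\log^2T)$.
\item[(iii)] If $\cP$ contains a $C^1$ arc on which the range is not constant, then $V_T(\cP)=\Theta(\sqrt T)$.
\end{enumerate}
The implied constants depend on $\cP,E,\kappa,\alpha$. The upper bounds are attained by deterministic learners, and the lower bounds use only tracking costs.
\end{theorem}

Call $\cP$ \emph{smoothly connected} if any two members are joined by a piecewise $C^1$ arc in $\cP$, as in a convex family. Exactly one of (ii) and (iii) then applies. In standard settings the criterion takes a familiar form.

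\begin{corollary}[Three Classical Settings]\label{cor:cases}
Let $\cP$ in Theorem~\ref{thm:main} be smoothly connected. In each setting below, $V_T(\cP)=\Theta(\log^2T)$ if the stated condition holds, and $V_T(\cP)=\Theta(\sqrt T)$ if it fails.
\begin{enumerate}
\item[(a)] \emph{Output and input costs} ($E=I$): all plants have the same transfer function.
\item[(b)] \emph{State costs} ($C=I$, $E=[I\ \,0]$, all plants controllable): the uncertainty is matched. That is, any two plants satisfy $A'=A+BF$ and $B'=BS$ for some $F$ and some invertible $S$.
\item[(c)] \emph{Scalar output costs} ($m=p=1$, $E=[1\ \,0]$): the functions $C(zI-A)^{-1}B$ all have the same relative degree and the same zeros in $|z|>1$, with multiplicity.
\end{enumerate}
\end{corollary}

Appendix~\ref{app:setup} computes these ranges. It also treats output costs for square plants with $CB$ invertible and all invariant zeros in $|z|<1$. All such plants have range $q\ell_2$, so part (ii) of the theorem applies to any compact set of them. Matching and minimum phase are the traditional hypotheses of direct adaptive control \cite{IS96}. Both turn out to be ways of fixing the range.

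\section{Self-Tuning Least Squares for LDS}\label{sec:stls}

Throughout this section, $(Z,Y)$ are coordinates for the true plant and $U=EZ$. They are used in the analysis only. The learner receives a filter $\widehat U$ that approximates $U$, and a convex set $\cC$ of filters. Section~\ref{sec:design} constructs both.

\subsection{From Controllers to Predictors}

\begin{lemma}[Counterfactuals Are Residuals]\label{lem:residual}
For $K\in\cK_\kappa(P)$, define the stable filter
\[
M^K=Y\bigl(I-[\,\Phi^v,\ -\Phi^wB\,]\bigr).
\]
Then $M^KZ=I$. Moreover, let $\xi$ be the trajectory produced by any input sequence, and put $d=M^K\xi$. Then
\begin{equation}\label{eq:residual}
\xi^K=\xi-Zd,\qquad o^K=o-Ud .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi=qC(I-qA)^{-1}$, so that $G=\Psi B$. Every trajectory satisfies $y-Gu=\Psi w+v$. Solving this equation with $u=Ky$ gives $\Phi^v=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right](I-GK)^{-1}$ and $\Phi^w=\Phi^v\Psi$. Therefore
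\[
\xi^K=\Phi^v(\Psi w+v)=\Phi^v(y-Gu)=[\,\Phi^v,\ -\Phi^wB\,]\,\xi .
\]
Hence $d=Y(\xi-\xi^K)$. The difference $\xi-\xi^K$ is free, so it equals $Zd$. Finally, $[\,\Phi^v,\ -\Phi^wB\,]=\Phi^v[\,I,\ -G\,]$ annihilates $Z$, so $M^KZ=YZ=I$.
\end{proof}

When $U=qI$, the lemma says that $o^K_t$ is the one-step error of a linear predictor with geometrically decaying coefficients, evaluated on the learner's own data. This is the type of benchmark studied in \cite{PZ26}. In general, the plant enters the formula $o^K=o-UM^K\xi$ only through $U$ and through the filter $M^K$, which we treat as a regression parameter.

\subsection{Least Squares with Zero Predictions}

Fix a memory length $H$ and set $z_t=(\xi_t,\dots,\xi_{t-H+1})$. We identify a filter $M$ of length $H$ with the matrix $[M^{[0]},\dots,M^{[H-1]}]$, so that $(M\xi)_t=Mz_t$. For $\Sigma\succ0$, write $\|M\|_\Sigma^2=\operatorname{tr}(M\Sigma M^\tr)$. Algorithm~\ref{alg} starts after $t_0\ge1$ probing rounds.

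\begin{algorithm}[h]
\caption{STLS: Self-Tuning Least Squares}\label{alg}
\begin{algorithmic}[1]
\Require Filter $\widehat U$, compact convex set $\cC$ of filters of length $H$, parameter $\eta>0$.
\State \textbf{Initialize:} any $M_{t_0+1}\in\cC$, and $\Sigma_{t_0}=I$.
\For{$t=t_0+1,\dots,T$}
\State \textbf{Act:} observe $y_t$ and play the input $u_t$ that solves $M_tz_t=0$.
\State \textbf{Observe:} $g_t=\nabla c_t(o_t)$.
\State \textbf{Filter:} $\Sigma_t=\Sigma_{t-1}+z_tz_t^\tr$ and $\Gamma_t=\sum_{k=0}^{t-t_0-1}(\widehat U^{[k]})^\tr g_tz_{t-k}^\tr$.
\State \textbf{Update:} $M_{t+1}=\arg\min_{M\in\cC}\|M-M_t-\eta^{-1}\Gamma_t\Sigma_t^{-1}\|_{\Sigma_t}$.
\EndFor
\end{algorithmic}
\end{algorithm}

By \eqref{eq:residual}, a comparator can improve on the learner only if $Ud$ is correlated with the gradients $g_t$. The algorithm prevents such correlation for every filter in $\cC$.

\begin{theorem}[Correlation Bound]\label{thm:corr}
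Suppose that $M_tz_t=0$ and $\|g_t\|\le b_t$ for $t_0<t\le T$, where $b_t$ is nonincreasing. Put $\beta=\sum_k(1+k)\|\widehat U^{[k]}\|$ and $\lambda_t=(z_t^\tr\Sigma_t^{-1}z_t)^{1/2}$. For $M\in\cC$, let $\bar d_t=Mz_t$ for $t_0<t\le T$, and $\bar d_t=0$ otherwise. Then
\[
\sum_{t=t_0+1}^T\langle g_t,(\widehat U\bar d)_t\rangle\le\frac\eta2\Bigl(\|M-M_{t_0+1}\|_F^2+\|\bar d\|^2\Bigr)+\frac{\beta^2}{\eta}\sum_{t=t_0+1}^Tb_t^2\lambda_t^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:corr}. It uses the fact that $\Sigma_t$ is built from the unfiltered features. This lets one elliptical potential pay for both the gradients and the movement of the iterates.

\subsection{From Regret to Range Mismatch}

The set $\cC$ must contain the comparators and must keep the loop stable.

\begin{definition}[Safe Set]\label{def:safe}
A compact convex set $\cC$ of $R$-stable filters of length $H$ is \emph{safe} if (i) it contains the length-$H$ truncation of $M^K$ for every $K\in\cK_\kappa(P)$, and (ii) $\|I-MZ\|_1\le1/4$ for every $M\in\cC$.
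\end{definition}

\begin{theorem}[Mismatch-Scaled Regret of STLS]\label{thm:reduction}
Let $R\ge\max\{2,m,p,\kappa\}$ and $\cK_\kappa(P)\ne\emptyset$. Suppose that $Z$, $\widehat U$ and all $M^K$ are $R$-stable, and that $\|Ud\|\ge\|d\|/R$ for all $d\in\ell_2$. Run STLS with a safe set, $H\ge R\log T$ and $\eta=\alpha/(4R^2)$. Put
\[
X=t_0+\sum_{t\le t_0}\|\xi_t\|,\qquad\varepsilon=\|U-\widehat U\|_1 .
\]
Then every input is well defined, $\|\xi_t\|\le\poly(R)X$ for all $t\le T$, and every $K\in\cK_\kappa(P)$ satisfies
\[
\Reg_T(K)\le\frac{\poly(R)}{\alpha}\bigl(X^2+H^2+\varepsilon^2T\bigr).
\]
\end{theorem}

The proof is in Appendix~\ref{app:reduction}. The three terms pay for probing, regression and mismatch. Safety needs only constant accuracy, so it has a constant price. Only $U$ must be known to an accuracy that improves with $T$.

\section{Design of Safe Sets}\label{sec:design}

We give a model-free design for a known range and a model-based design for an unknown range. Below, $\mathbf e_i$ is the $i$th standard basis vector of $\mathbb R^m$.

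\subsection{Model-Free Design for a Known Range}

\begin{assumption}[Known Range]\label{as:range}
The learner knows an inner filter $U$ and a number $R\ge2$ such that (i) $m,p,\kappa,\|A\|,\|B\|,\|C\|\le R$; (ii) $P$ has $R$-stable coordinates with $EZ=U$; (iii) $\cK_\kappa(P)\neq\emptyset$.
\end{assumption}

Under this assumption, every $M^K$ is $R_1$-stable for some $R_1=\poly(R)\ge R$. Given an integer $N$ and a number $\Lambda\ge1$, the learner probes for $t_0=mN$ rounds. It plays $\Lambda^i\mathbf e_i$ at time $1+(i-1)N$ for $i=1,\dots,m$, and zero at the other times. It then sets $H=\max\{t_0,\lceil R_1\log T\rceil\}$ and keeps the filters that fit the probing data:
\begin{equation}\label{eq:free-set}
\cC=\bigl\{M\ R_1\text{-stable of length }H:\ \|o_t-(UM\xi)_t\|\le4R^2\ \text{ for all }t\le t_0\bigr\}.
\end{equation}

\begin{lemma}[Consistent Filters Are Safe]\label{lem:free}
Under Assumption~\ref{as:range}, there are $N=\poly(R)$ and $\Lambda=e^{\poly(R)}$, depending only on $R$, for which the set \eqref{eq:free-set} is safe, with $R_1$ in place of $R$ in Definition~\ref{def:safe}.
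\end{lemma}

The proof is in Appendix~\ref{app:free}.

\begin{theorem}[Logarithmic Regret without a Model]\label{thm:free}
Under Assumption~\ref{as:range}, run STLS with $\widehat U=U$, $\eta=\alpha/(4R_1^2)$ and the set \eqref{eq:free-set}. For all disturbances and costs, $\|\xi_t\|\le e^{\poly(R)}$ in every round, and
\[
\sup_{K\in\cK_\kappa(P)}\Reg_T(K)\le\frac1\alpha\Bigl(\poly(R)\log^2T+e^{\poly(R)}\Bigr).
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:reduction} with $R_1$ in place of $R$. Here $\varepsilon=0$ and $H\le\poly(R)\log T$. Since $\|A^k\|\le R^k$ and $t_0\le\poly(R)$, we also have $X\le e^{\poly(R)}$.
\end{proof}

Each round needs one convolution, one linear solve and one convex projection in $\poly(R)\log T$ variables. An exponential additive term is unavoidable. Chen and Hazan \cite{CH21} force the state to grow exponentially in the dimension using plants with $B=C=I$, and for state costs all such plants have range $q\ell_2$.

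\begin{remark}[General Convex Costs]
If the costs are only convex, take $\eta=(\log T)/\sqrt T$. Inequality \eqref{eq:master} with $\alpha=\varepsilon=0$ then gives regret $O(\sqrt T\log T)$ for fixed $R$. Thus a known range also improves on the $\widetilde O(T^{2/3})$ rate of \cite{HKS20,SSH20}.
\end{remark}

\subsection{Model-Based Design for an Unknown Range}

Now let $\cP$ be any compact family of regular plants, and let $\delta\in(0,1]$. The learner probes for $t_0=m(2n+1)$ rounds. It plays $\delta^{-1}\mathbf e_i$ at time $1+(i-1)(2n+1)$, and zero at the other times. It then selects any $\widehat P\in\cP$ that could have produced the observations under disturbances of norm at most one. The true plant is always a candidate.

\begin{lemma}[Identification of Coordinates]\label{lem:id}
There are $R,\delta_0>0$, depending only on $\cP$ and $E$, and a stable filter $\widehat Z$ assigned to each $\widehat P\in\cP$, with the following property. If $\delta\le\delta_0$, the true plant has coordinates $(Z,Y)$ such that $Z,Y,\widehat Z$ are $R$-stable,
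\[
\|Z-\widehat Z\|_1\le R\delta,\qquad\text{and}\qquad\|EZd\|\ge\|d\|/R\quad\text{for all }d\in\ell_2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:id}.

\begin{theorem}[Square-Root Regret for Every Family]\label{thm:based}
Let $\cP$ be a compact set of regular plants with $\cK_\kappa(P)\neq\emptyset$ for all $P\in\cP$. A deterministic learner achieves $\sup_{K\in\cK_\kappa(P)}\Reg_T(K)=O(\sqrt T)$ and $\|\xi_t\|=O(T^{1/4})$ on every $P\in\cP$, for all disturbances and costs.
\end{theorem}

\begin{proof}
Take $\delta=T^{-1/4}$. Enlarge $R$, independently of $T$, so that $R\ge\max\{2,m,p,\kappa\}$ and every $M^K$ is $R$-stable. Set $H=\lceil R\log T\rceil$, $\widehat U=E\widehat Z$ and
\[
\cC=\bigl\{M\ R\text{-stable of length }H:\ \|I-M\widehat Z\|_1\le1/8\bigr\}.
\]
Since $M^KZ=I$, the truncation $M$ of $M^K$ satisfies $\|I-M\widehat Z\|_1=O(\delta+1/T)$. Also, every $M\in\cC$ satisfies $\|I-MZ\|_1\le1/8+O(\delta)$. So $\cC$ is safe for large $T$. Theorem~\ref{thm:reduction} applies with $X=O(1/\delta)$ and $\varepsilon=O(\delta)$, and gives regret $O(\delta^{-2}+\log^2T+\delta^2T)$.
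\end{proof}

We make no claim about the cost of the one-time search for $\widehat P$, which depends on how $\cP$ is described.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}[A Moving Range Forces Square-Root Regret]\label{thm:sqrt}
Suppose that $\cP$ contains a $C^1$ arc of regular plants on which the range is not constant. Then $V_T(\cP)=\Omega(\sqrt T)$ for every sufficiently large $\kappa$.
\end{theorem}

The proof, in Appendix~\ref{app:sqrt}, finds a signal $\psi$ that is orthogonal to the range of a plant $P$ but not to the range of a plant $P'$ at distance $\delta$. The adversary makes the tracking error look like white noise filtered by $\psi$. On $P$ no causal input can reduce this error, while on $P'$ a linear controller gains order $\delta^2T$. The disturbances can hide the difference between the two plants until the learner probes with amplitude of order $1/\delta$, which costs order $\delta^{-2}$ on $P$. The two quantities balance at $\delta=T^{-1/4}$.

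\begin{theorem}[The Squared Logarithm Is Necessary]\label{thm:log}
For every regular plant $P$ and every sufficiently large $\kappa$, we have $V_T(\{P\})=\Omega(\log^2T)$.
\end{theorem}

Here the comparator class has order $\log T$ relevant parameters, and learning each one costs order $\log T$. See Appendix~\ref{app:log}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $\kappa_0$ large enough for Theorem~\ref{thm:log} at one plant of $\cP$, and for Theorem~\ref{thm:sqrt} on one arc if such an arc exists. By Appendix~\ref{app:observer}, we may also assume $\cK_{\kappa_0}(P)\ne\emptyset$ for all $P\in\cP$. Part (i) follows from Theorems~\ref{thm:log} and~\ref{thm:based}. For (ii), Lemma~\ref{lem:inner} gives Assumption~\ref{as:range} with one pair $(U,R)$ for the whole family, so Theorem~\ref{thm:free} applies. Part (iii) follows from (i) and Theorem~\ref{thm:sqrt}. Both learners keep $\|\xi_t\|\le e^{\sqrt T}$ for large $T$.
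\end{proof}

\section{Conclusion}\label{sec:conclusion}

For smoothly connected compact families of regular plants, nonstochastic control with strongly convex costs has exactly two minimax rates, and the range decides between them. If the range is known, control reduces to regression on the learner's own trajectory. If it varies, the learner must pay to identify it. Regularity excludes zeros on the unit circle and redundant unpenalized inputs, and the rates in those cases remain to be determined. Our $\sqrt T$ lower bound also uses an adaptive adversary. Against a deterministic learner this is no stronger than a fixed disturbance and cost sequence, but we have not proved the bound for randomized learners facing an oblivious adversary.

\appendix

\section{Omitted Details for Section~\ref{sec:setup}}\label{app:setup}

\subsection{Observer Coordinates}\label{app:observer}

We recall the standard doubly coprime factorization. For a regular plant, choose gains $F,L$ such that $A_F=A+BF$ and $A_L=A-LC$ have spectral radius less than one. Given any $\xi=(y,u)$, run the Luenberger observer
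\[
\hat x_{t+1}=A\hat x_t+Bu_t+L(y_t-C\hat x_t),\qquad\hat x_1=0 .
\]
Define stable filters $Y^\circ$ and $Q$ by $Y^\circ\xi=u-F\hat x$ and $Q\xi=y-C\hat x$. Also put
\[
Z^\circ=\begin{bmatrix}0\\I\end{bmatrix}+\begin{bmatrix}C\\F\end{bmatrix}q(I-qA_F)^{-1}B,\qquad
W=\begin{bmatrix}I\\0\end{bmatrix}+\begin{bmatrix}C\\F\end{bmatrix}q(I-qA_F)^{-1}L .
\]
The observer can be rewritten as $\hat x_{t+1}=A_F\hat x_t+B(Y^\circ\xi)_t+L(Q\xi)_t$. Hence
\begin{equation}\label{eq:bezout}
\xi=Z^\circ Y^\circ\xi+WQ\xi .
\end{equation}
The square filters $[Z^\circ\ \,W]$ and $\left[\begin{smallmatrix}Y^\circ\\Q\end{smallmatrix}\right]$ are therefore mutually inverse. In particular, $Y^\circ Z^\circ=I$, $QZ^\circ=0$ and $QW=I$.

A trajectory is free if and only if $Q\xi=0$, since in either case $\hat x$ is a noise-free state sequence generating $\xi$. Thus $(Z^\circ,Y^\circ)$ are coordinates, and $Q=Q^y[\,I,\ -G\,]$, where $Q^y$ is the first block of $Q$.

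Next, $EZ^\circ$ has full column rank on the unit circle. Indeed, let $|\lambda|=1$ and $\nu\ne0$, and put $x=(\lambda I-A_F)^{-1}B\nu$ and $u=Fx+\nu$. Then $(x,u)\ne0$ and $Ax+Bu=\lambda x$. Assumption~\ref{as:reg}(iii) gives $EZ^\circ(1/\lambda)\nu=E(Cx,u)\ne0$. By Parseval's identity, $EZ^\circ$ is bounded below on $\ell_2$.

The same gains work on a neighborhood of the plant. A compact family can therefore be covered by finitely many compact pieces, with fixed gains on each. With this choice, the matrices $A_F,A_L$ and the four filters are uniformly stable, and $EZ^\circ$ is uniformly bounded below. Moreover, the controllers $u=F\hat x$ belong to $\cK_\kappa(P)$ for a common $\kappa$.

\subsection{Proof of Lemma~\ref{lem:inner} (Inner Generator)}

We use inner--outer factorization \cite{Vid85,ZDG96}: a stable real rational filter with full column rank on the unit circle equals $UO$, where $U$ is inner and $O$ is square, stable and stably invertible.

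Apply this to $EZ^\circ_P$ to obtain $EZ_P^\circ=U_PO_P$. Then $\cR(P)=U_P\ell_2$, and the columns of $U_P$ form an orthonormal basis of $\cR(P)\ominus q\cR(P)$. Since the range is common, the filters $U_P$ differ by constant orthogonal right factors. Absorbing these into $O_P$, we may assume $U_P=U$ for all $P$. The pair $(Z_P^\circ O_P^{-1},O_PY_P^\circ)$ then gives coordinates with $EZ=U$.

It remains to prove uniformity. Fix $P_0\in\cP$ and use its gains nearby. For small $\gamma>0$, the filters $Z_P^\circ,Y_P^\circ$ are continuous at $P_0$ in the submultiplicative norm $\sum_ke^{\gamma k}\|f^{[k]}\|$, and $O_{P_0}^{-1}$ has finite norm. By \eqref{eq:inner}, $O_P$ is also continuous at $P_0$ in this norm. A Neumann series then bounds $O_P^{-1}$ uniformly near $P_0$. A finite cover completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:cases} (Three Classical Settings)}

In each case we show that the stated condition is equivalent to a common range.

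(a) The range always depends only on $G$. If $E=I$ and $\cR(P)=\cR(P')$, then the columns of $Z$ are free for both plants. Hence $GZ^u=G'Z^u$, and so $G=G'$.

(b) Regularity implies that $B$ has full column rank, so the input is a linear function of two consecutive states. Consequently
\[
\cR(P)=\{x\in\ell_2:\ x_1=0,\ x_{t+1}-Ax_t\in\operatorname{im}B\ \text{ for all }t\}.
\]
Matched changes preserve this set. Conversely, suppose $\cR(P)=\cR(P')$. By stabilizability, every finite noise-free trajectory extends to an element of $\ell_2$. Comparing the possible values of $x_2$ gives $\operatorname{im}B=\operatorname{im}B'$. By controllability, every vector $x$ occurs as a state in some element of the range. Hence $(A'-A)x\in\operatorname{im}B$ for all $x$.

(c) Write $Z^\circ=(Z^y,Z^u)$, so that $G=Z^y/Z^u$ and $\cR(P)=Z^y\ell_2$. The two scalar functions have no common zero in $|q|\le1$, because $Y^\circ Z^\circ=1$. So $Z^y$ and $G$ have the same zeros in $|q|<1$. The range consists of the square summable series that vanish at these points to the same orders. The order at $q=0$ is the relative degree. The other points are the reciprocals of the zeros in $|z|>1$. \qed

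Finally, consider a square plant with $E=[I\ \,0]$, with $CB$ invertible and all invariant zeros in $|z|<1$. Then $C(I-qA_F)^{-1}B$ is nonsingular on $|q|\le1$, so it has a stable inverse. Since $EZ^\circ=qC(I-qA_F)^{-1}B$, the range is $q\ell_2$.

\section{Omitted Details for Section~\ref{sec:stls}}

\subsection{Proof of Theorem~\ref{thm:corr} (Correlation Bound)}\label{app:corr}

All time indices in this proof lie in $(t_0,T]$. Put $\mu_t=b_t\lambda_t$ and $a_t=\|\Gamma_t\Sigma_t^{-1}\|_{\Sigma_t}$. Since $\Sigma_t$ is nondecreasing and $b_t$ is nonincreasing,
\begin{equation}\label{eq:a}
a_t\le\sum_k\|\widehat U^{[k]}\|\,\mu_{t-k},\qquad\text{and hence}\qquad\|a\|\le\|\widehat U\|_1\|\mu\| .
\end{equation}

\textbf{Potential.} Let $\phi_t=\|M_t-M\|^2_{\Sigma_{t-1}}$. Because $M_tz_t=0$, we have $\|M_t-M\|_{\Sigma_t}^2=\phi_t+\|\bar d_t\|^2$. Projection onto $\cC$ is nonexpansive, so
\[
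\phi_{t+1}\le\phi_t+\|\bar d_t\|^2-2\eta^{-1}\langle\Gamma_t,M-M_t\rangle+\eta^{-2}a_t^2,
\]
where the matrix inner product is the trace inner product. Note that $\langle\Gamma_t,M\rangle=\langle g_t,(\widehat U\bar d)_t\rangle$. Summing over $t$ gives
\begin{equation}\label{eq:pot}
\sum_t\langle g_t,(\widehat U\bar d)_t\rangle\le\frac\eta2\bigl(\phi_{t_0+1}+\|\bar d\|^2\bigr)+\frac{\|a\|^2}{2\eta}+\sum_t\langle\Gamma_t,M_t\rangle .
\end{equation}

\textbf{Movement.} Nonexpansiveness also gives $\|M_{j+1}-M_j\|_{\Sigma_j}\le a_j/\eta$. For $s\le t$, use $M_sz_s=0$ and $z_s^\tr\Sigma_j^{-1}z_s\le\lambda_s^2$ for $j\ge s$. This yields
\[
\|M_tz_s\|\le\sum_{j=s}^{t-1}\|(M_{j+1}-M_j)z_s\|\le\frac{\lambda_s}{\eta}\sum_{j=s}^{t-1}a_j .
\]
Therefore, by the Cauchy--Schwarz inequality,
\[
\sum_t\langle\Gamma_t,M_t\rangle\le\frac1\eta\sum_k\|\widehat U^{[k]}\|\sum_{i=1}^k\sum_t\mu_{t-k}a_{t-i}\le\frac{\|\mu\|\|a\|}{\eta}\sum_kk\|\widehat U^{[k]}\| .
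\]
By \eqref{eq:a}, the last two terms of \eqref{eq:pot} add up to at most $\beta^2\|\mu\|^2/\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:reduction} (Mismatch-Scaled Regret)}\label{app:reduction}

In this proof, $\lesssim$ hides $\poly(R)$ factors. Fix $K\in\cK_\kappa(P)$ and let $d=M^K\xi$. Note that $\|\xi^K_t\|\le4R^2$.

\textbf{The input is well defined.} Let $M\in\cC$, and let $M^u$ be the $m\times m$ block that multiplies $u_t$ in $Mz_t$. The output block of $Z^{[0]}$ is zero, so $(MZ)^{[0]}=M^u(Z^u)^{[0]}$. This matrix is within $1/4$ of the identity. Hence $M^u$ is invertible.

\textbf{The signals stay bounded.} For $M\in\cC$, the filter $I-MZ$ is $\poly(R)$-stable and satisfies $\|I-MZ\|_1\le1/4$. Using $e^s-1\le se^s$, we can choose $R'=\poly(R)\ge2R$ such that
\begin{equation}\label{eq:weighted}
\sum_ke^{k/R'}\|(I-MZ)^{[k]}\|\le\tfrac12\qquad\text{for all }M\in\cC .
\end{equation}
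For $t>t_0$, substitute $\xi=\xi^K+Zd$ into $(M_t\xi)_t=0$, with $M_t$ regarded as a fixed filter. This gives
\[
d_t=\bigl((I-M_tZ)d\bigr)_t-(M_t\xi^K)_t,\qquad\|(M_t\xi^K)_t\|\le8R^4 .
\]
We claim that $\|d_t\|\le\omega_t:=16R^4+RXe^{-(t-t_0)/R'}$. This holds for $t\le t_0$, where $\|d_t\|\le RX$. Suppose that $t$ is the first index at which it fails. Then $\|d_{t-k}\|\le e^{k/R'}\|d_t\|$ for all $k\ge0$. By \eqref{eq:weighted}, $\|d_t\|\le\|d_t\|/2+8R^4$, which contradicts $\|d_t\|>\omega_t$.

Convolving this bound with $Z$ shows that $\|\xi_t\|\lesssim X$ and $\|g_t\|\lesssim X$ for all $t$, where $g_t=\nabla c_t(o_t)$. For $t>t_0$ it gives the sharper bound
\[
\|g_t\|\le b_t:=\poly(R)\bigl(1+Xe^{-(t-t_0)/R'}\bigr).
\]

\textbf{Truncation.} Let $M\in\cC$ be the truncation of $M^K$, and define $\bar d$ as in Theorem~\ref{thm:corr}. We have $\sum_{t\le t_0}\|d_t\|\lesssim X$. For $t_0<t\le T$, we have $\|d_t-\bar d_t\|\lesssim Xe^{-H/R}\le X/T$. By \eqref{eq:residual}, we can therefore write
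\[
o_t-o_t^K=(U\bar d)_t+\zeta_t\quad(t\le T),\qquad\sum_{t\le T}\|\zeta_t\|\lesssim X .
\]
The same estimates give $\|\bar d_t\|\lesssim X$ and $\|\bar d\|^2\lesssim T+X^2$. Since $\bar d$ vanishes after time $T$, the energy of $U\bar d$ after time $T$ is $\lesssim X^2$. Hence
\[
\sum_{t\le T}\|o_t-o^K_t\|^2\ge\frac12\|U\bar d\|^2-\poly(R)X^2\ge\frac{\|\bar d\|^2}{2R^2}-\poly(R)X^2 .
\]
Strong convexity gives $c_t(o_t)-c_t(o_t^K)\le\langle g_t,o_t-o_t^K\rangle-\frac\alpha2\|o_t-o_t^K\|^2$. Summing over $t$,
\begin{equation}\label{eq:sc}
\Reg_T(K)\le\sum_{t=t_0+1}^T\langle g_t,(U\bar d)_t\rangle-\frac{\alpha}{4R^2}\|\bar d\|^2+\poly(R)X^2 .
\end{equation}

\textbf{Mismatch.} Let $\|b\|^2=\sum_{t_0<t\le T}b_t^2\lesssim T+X^2$. Replacing $U$ by $\widehat U$ changes the sum in \eqref{eq:sc} by at most
\[
\varepsilon\|b\|\|\bar d\|\le\frac\eta2\|\bar d\|^2+\frac{\varepsilon^2\|b\|^2}{2\eta}.
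\]

\textbf{Combining.} The features have dimension $D=(p+m)H$. The elliptical potential lemma \cite{CBL06} states that $\sum_t\lambda_t^2\le D\log(1+\sum_t\|z_t\|^2/D)$. Here $\|z_t\|^2\lesssim HX^2$ and $H\ge\log T$, so this sum is $\lesssim H^2+X^2$. Since $\lambda_t\le1$, also $\sum_tb_t^2\lambda_t^2\lesssim H^2+X^2$. Finally, $\beta$, $\varepsilon$ and $\|M-M_{t_0+1}\|_F$ are all $\lesssim1$. Theorem~\ref{thm:corr} now gives, for every $\eta\in(0,1]$ and $\alpha\in[0,2]$,
\begin{equation}\label{eq:master}
\Reg_T(K)\le\Bigl(\eta-\frac{\alpha}{4R^2}\Bigr)\|\bar d\|^2+\frac{\poly(R)}{\eta}\bigl(X^2+H^2+\varepsilon^2T\bigr).
\end{equation}
The choice $\eta=\alpha/(4R^2)$ proves the theorem. \qed

\section{Omitted Details for Section~\ref{sec:design}}

\subsection{Proof of Lemma~\ref{lem:free} (Consistent Filters Are Safe)}\label{app:free}

Since $H\ge t_0$, truncation has no effect during probing. By \eqref{eq:residual}, $o-UM^K\xi=o^K$, and $\|o^K_t\|\le4R^2$. This proves condition (i) of Definition~\ref{def:safe}.

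For condition (ii), fix $K\in\cK_\kappa(P)$ and $M\in\cC$, and put $\Delta=U(M^K-M)$. This filter is $\poly(R)$-stable, and $\|(\Delta\xi)_t\|\le8R^2$ for $t\le t_0$. Since $M^KZ=I$, we have $\Delta Z=U(I-MZ)$. By \eqref{eq:inner}, it suffices to show that $\|\Delta Z\|_1\le1/(8R^2)$.

\textbf{Late coefficients.} The filter $\Delta Z$ is $\poly(R)$-stable. Choose $N=\poly(R)$ so that its coefficients of index at least $N$ have total norm at most $1/(16R^2)$.

\textbf{Early coefficients.} Put $J=\Delta\left[\begin{smallmatrix}G\\I\end{smallmatrix}\right]$, so that $\Delta Z=JZ^u$. Then $\Delta\xi=Ju+\Delta\xi^{\mathrm{nat}}$, where $\xi^{\mathrm{nat}}$ is the trajectory with zero input. Since $\|A^k\|\le R^k$ and $t_0=mN$, there is $b=e^{\poly(R)}$, independent of $\Lambda$, such that
\[
\sum_{k<t_0}\|J^{[k]}\|\le b,\qquad\|(Ju)_t\|\le8R^2+\|(\Delta\xi^{\mathrm{nat}})_t\|\le b\quad(t\le t_0).
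\]
Consider $t=1+(i-1)N+k$ with $0\le k<N$. The $i$th impulse contributes $\Lambda^iJ^{[k]}\mathbf e_i$ to $(Ju)_t$. The earlier impulses together contribute at most $b\Lambda^{i-1}$. Hence $\|J^{[k]}\mathbf e_i\|\le2b/\Lambda$, and $\|J^{[k]}\|\le2Rb/\Lambda$. The first $N$ coefficients of $JZ^u$ thus have total norm at most $4R^3Nb/\Lambda$. Taking $\Lambda=64R^5Nb$ makes this $1/(16R^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:id} (Identification of Coordinates)}\label{app:id}

Constants in this proof depend only on $\cP$ and $E$. Choose gains uniformly as in Appendix~\ref{app:observer}. Let $(\widehat Z,\widehat Y)$ be the observer coordinates of $\widehat P$, and let $Q,W$ be the filters of the true plant $P$.

\textbf{The first Markov parameters are close.} Both plants explain the data, and $t_0$ is a constant. Hence $((G-\widehat G)u)_t=O(1)$ for $t\le t_0$. Let $\pi_1=\det(I-qA)\det(I-q\widehat A)$. This scalar polynomial has bounded coefficients and constant term $1$. The filter $J=\pi_1(G-\widehat G)$ is a polynomial of degree at most $2n$, and $(Ju)_t=O(1)$ for $t\le t_0$. The impulses have size $1/\delta$ and are $2n+1$ steps apart, so their responses under $J$ do not overlap. All coefficients of $J$ are therefore $O(\delta)$. So are the first $2n+1$ coefficients of $G-\widehat G=J/\pi_1$.

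\textbf{The columns of $\widehat Z$ are almost free.} Put
\[
\Delta=Q\widehat Z=Q^y(\widehat G-G)\widehat Z^u,\qquad\pi_2=\det(I-qA_L)\det(I-q\widehat A_{\widehat F}).
\]
The first $2n+1$ coefficients of $\Delta$ are $O(\delta)$. The formulas for $Q$ and $\widehat Z$ show that $\pi_2\Delta$ is a polynomial of degree at most $2n$, so all its coefficients are $O(\delta)$. The filter $1/\pi_2$ is uniformly stable. Thus $\|\Delta^{[k]}\|=O(\delta e^{-\gamma k})$ for a constant $\gamma>0$.

\textbf{Correction.} Set $Z=\widehat Z-W\Delta$. Then $QZ=\Delta-\Delta=0$, so the columns of $Z$ are free for $P$. Also $\|Z-\widehat Z\|_1=O(\delta)$. For small $\delta$, the filter $\widehat YZ=I-\widehat YW\Delta$ has a uniformly stable inverse, by a Neumann series in an exponentially weighted $\ell_1$ norm. With $Y=(\widehat YZ)^{-1}\widehat Y$, the pair $(Z,Y)$ gives uniformly stable coordinates for $P$. Finally, $E\widehat Z$ is uniformly bounded below on $\ell_2$, and hence so is $EZ$ for small $\delta$. \qed

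\section{Omitted Details for Section~\ref{sec:lower}}

Both proofs use the following construction. Given a regular plant $P$, write $Z,Y,Q,W$ for its filters from Appendix~\ref{app:observer}, and put $U=EZ$. Here $U$ need not be inner. Fix a unit vector $a\in\mathbb R^p$. For a scalar signal $e$, the disturbances
\begin{equation}\label{eq:noise}
v=ae,\qquad w=Lae
\end{equation}
keep $\hat x=x$ for every input sequence. Hence $Q\xi=ae$, and \eqref{eq:bezout} gives
\begin{equation}\label{eq:innov}
\xi=Wae+Z\nu,\qquad\nu:=Y\xi=u-F\hat x .
\end{equation}
For a stable filter $S$, let $K_S$ be the linear controller $u=F\hat x+S(y-C\hat x)$. On $P$, the innovation $Q\xi$ is a fixed stable filter of $(w,v)$, whatever the input. The trajectory of $K_S$ is $(W+ZS)Q\xi$. Uniformly stable filters $S$ therefore give controllers in one class $\cK_\kappa(P)$.

\subsection{Proof of Theorem~\ref{thm:sqrt} (A Moving Range)}\label{app:sqrt}

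\textbf{A direction that leaves the range.} Let $P_s$, $s\in[0,1]$, be the arc, and let $\Pi_s$ be the orthogonal projection of $\ell_2$ onto $\cR(P_s)$. Fix $s_0$, and use the gains and the observer of $P=P_{s_0}$. Apply the law $u=F\hat x+\nu$ to $P_s$, and let $Z_s$ be the response from $\nu$ to $\xi$. The closed-loop matrix is $C^1$ in $s$ and has spectral radius less than one at $s_0$. So near $s_0$, the filter $Z_s$ is stable and is $C^1$ in the norm $\|\cdot\|_1$, with a stable derivative. The pair $(Z_s,Y)$ gives coordinates for $P_s$, and $Z_{s_0}=Z$.

Regard $U_s=EZ_s$ as an operator on $\ell_2$. It is bounded below, so $\Pi_s=U_s(U_s^*U_s)^{-1}U_s^*$ is $C^1$ in operator norm near $s_0$. Since $s_0$ was arbitrary and $\Pi_s$ is not constant, we can choose $s_0\in(0,1)$ with $\dot\Pi\ne0$. Differentiating $\Pi_sU_s=U_s$ and $\Pi_s^2=\Pi_s$ at $s_0$ gives
\[
\dot\Pi U=(I-\Pi)\dot U,\qquad\dot\Pi=\dot\Pi\Pi+(\dot\Pi\Pi)^* .
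\]
It follows that $(I-\Pi)\dot U\ne0$. The range is closed and invariant under $q$, so some column of $\dot U$ lies outside it. Thus there is $f\in\mathbb R^m$ with
\begin{equation}\label{eq:psi}
\psi:=(I-\Pi)\dot Uf\ne0,\qquad\psi\perp U\ell_2,\qquad\langle\psi,\dot Uf\rangle=\|\psi\|^2 .
\end{equation}
By Lemma~\ref{lem:inner} applied to $\{P\}$, we have $\Pi=\widetilde U\widetilde U^*$ for an inner filter $\widetilde U$. This operator preserves exponential decay, so we may regard $\psi$ as a stable filter.

Put $\delta=T^{-1/4}$ and $P'=(A',B',C')=P_{s_0+\delta}$, and write $Z'=Z_{s_0+\delta}$ and $U'=EZ'$. For large $T$,
\begin{equation}\label{eq:move}
\|Z'-Z\|_1=O(\delta),\qquad\langle\psi,(U'-U)f\rangle\ge\delta\|\psi\|^2/2 .
\end{equation}
We run the learner on $P$ and on $P'$ with the same random seed.

\textbf{The first run.} Let $\epsilon_t$ be independent uniform signs. Let $\mathcal F_t$ be generated by the seed and $\epsilon_1,\dots,\epsilon_t$. Fix a small constant $\sigma>0$. On $P$, use the disturbances \eqref{eq:noise} with
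\[
e_t=\sigma\epsilon_t\mathbf 1\{t\le\tau\},\qquad\tau=\min\Bigl\{\lfloor T/2\rfloor,\ \inf\{t:\|\nu_t\|>\sigma/\delta\}\Bigr\}.
\]
The vector $\nu_t$ is $\mathcal F_t$-measurable, so the event $\{t\le\tau\}$ lies in $\mathcal F_{t-1}$. Thus $e$ is a martingale difference sequence. Let $h=\psi e$, and use the costs $\|o-r_t\|^2$ with $r=EWae-h$. The disturbances and references have norm $O(\sigma)$, so they are allowed when $\sigma$ is small. Set $\nu_t=0$ for $t>T$. By \eqref{eq:innov}, the learner's tracking error is
\[
o-r=h+U\nu .
\]

For every bounded adapted signal $\mu$ and every stable vector filter $\varphi$, we have
\begin{equation}\label{eq:orth}
\EE\langle h,U\mu\rangle=0,\qquad\EE\langle h,\varphi e\rangle=\langle\psi,\varphi\rangle\,\EE\|e\|^2 .
\end{equation}
To prove the first identity, expand $\langle h,U\mu\rangle=\sum_{s,i}e_s\langle q^{s-1}\psi,q^{i-1}U\mu_i\rangle$, where $U\mu_i$ is the response to an impulse of value $\mu_i$. The sum converges absolutely. Terms with $i\ge s$ vanish by \eqref{eq:psi}. In a term with $i<s$, the inner product is $\mathcal F_{s-1}$-measurable, so the term has mean zero. The second identity holds because the $e_t$ are uncorrelated.

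Define $D$ by $D^2=\sum_{t\le T}\|(U\nu)_t\|^2$. The requirement on the learner gives $\|\nu_t\|=O(e^{\sqrt T})$, while $h_t$ decays exponentially after time $\tau\le T/2$. Hence $\sum_{t>T}|\langle h_t,(U\nu)_t\rangle|=o(1)$. The controller $K_0$ has tracking error $h$, so \eqref{eq:orth} gives
\begin{equation}\label{eq:run1}
\EE\,\Reg_T(K_0)=\EE D^2+o(1).
\end{equation}
Let $c_2\in(0,1]$ be a constant to be chosen. If $\EE D^2>c_2\sqrt T$, then \eqref{eq:run1} proves the theorem. Assume from now on that $\EE D^2\le c_2\sqrt T$.

On the unit circle, $U$ has the rational left inverse $(U^*U)^{-1}U^*$. Its two-sided Fourier coefficients decay exponentially. Apply it to $U\nu$, splitting this signal at time $T$. The part after time $T$ contributes $o(1)$ to the norm on $[1,T/2]$, so
\begin{equation}\label{eq:nu}
\sum_{t\le T/2}\|\nu_t\|^2=O(1+D^2).
\end{equation}
By Markov's inequality, $\Pr(\tau<\lfloor T/2\rfloor)=O(\delta^2(1+\EE D^2))=O(c_2+T^{-1/2})$. For small $c_2$ and large $T$ this is at most $1/2$, and then
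\begin{equation}\label{eq:energy}
\EE\|e\|^2\ge\sigma^2T/5 .
\end{equation}

\textbf{The second run.} Put $\bar\nu_t=\nu_t\mathbf 1\{t<\tau\}$. Let $\bar x$ and $\bar\xi=(\bar y,\bar u)$ be the trajectory of $P$ under \eqref{eq:noise} and the law $u=F\hat x+\bar\nu$. On $P'$, use the same costs and the disturbances
\[
w'=w+(A-A')\bar x+(B-B')\bar u,\qquad v'=v+(C-C')\bar x .
\]
We have $\|\bar x_t\|+\|\bar u_t\|=O(\sigma/\delta)$, with a constant independent of $\sigma$. So these disturbances have norm $O(\sigma)$ in every round. This fixes the choice of $\sigma$, and all other constants may depend on it.

By construction, $P'$ responds to $\bar u$ with the state $\bar x$ and the output $\bar y$. By induction, the learner sees the same $y_1,\dots,y_\tau$ and plays the same $u_1,\dots,u_\tau$ as in the first run. The quantities $\tau,e,\bar\nu$ depend only on this shared history, so the adversary can implement the second run causally.

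The costs are nonnegative, and $\sum_{t\ge\tau}\|h_t\|^2=O(1)$. With $\nu$ and $D$ taken from the first run, the learner's total cost in the second run is therefore at least
\[
\sum_{t<\tau}\|h_t+(U\nu)_t\|^2\ge\|h\|^2+2\langle h,U\nu\rangle-O(1+D).
\]
By \eqref{eq:orth}, its expected cost is at least
\begin{equation}\label{eq:learner}
\EE\|h\|^2-O(T^{1/4}).
\end{equation}

\textbf{A better controller for $P'$.} Let $\theta=-c_1\delta$, where $c_1\in(0,1]$ is a constant to be chosen. Apply the controller $K_S$ with $S=\theta fa^\tr$, built from the observer of $P$, to the plant $P'$. Its closed-loop matrices converge to those of $K_0$ on $P$ as $T\to\infty$. Hence it belongs to $\cK_\kappa(P')$ for a fixed $\kappa$ and all large $T$.

Let $\xi'$ be its trajectory under $(w',v')$, and put $\nu'=Y\xi'$. This signal is adapted, bounded and square summable. Both $\xi'$ and $\bar\xi$ are trajectories of $P'$ under the same disturbances, so $\xi'-\bar\xi=Z'(\nu'-\bar\nu)$. Since $Q\bar\xi=ae$ and $QZ=0$,
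\[
\nu'=SQ\xi'=\theta fe+\theta fa^\tr Q(Z'-Z)(\nu'-\bar\nu).
\]
The filter in the last term has norm $O(\delta^2)$, and $\|\bar\nu\|=O(1+D)$ by \eqref{eq:nu}. Also $\delta^2|\theta|\|e\|=O(1)$. For large $T$, it follows that
\begin{equation}\label{eq:approx}
\|\nu'-\theta fe\|+\|\bar\nu\|=O(1+D).
\end{equation}
Using $\bar\xi=Wae+Z\bar\nu$, the comparator's tracking error is
\[
E\xi'-r=h+j,\qquad j=U\nu'+(U'-U)(\nu'-\bar\nu).
\]
By \eqref{eq:approx}, $\EE\|j\|^2=O(\theta^2T+1+\EE D^2)=O\bigl((c_1^2+c_2)\sqrt T+1\bigr)$. Since $\|h\|=O(\sqrt T)$, equations \eqref{eq:orth} and \eqref{eq:approx} also give
\[
\EE\langle h,j\rangle=\theta\langle\psi,(U'-U)f\rangle\,\EE\|e\|^2+O\bigl(\delta\sqrt T\,\EE(1+D)\bigr).
\]
By \eqref{eq:move} and \eqref{eq:energy}, the comparator's expected total cost is at most
\[
\EE\|h+j\|^2\le\EE\|h\|^2-\frac{c_1\sigma^2\|\psi\|^2}{5}\sqrt T+O\bigl((c_1^2+\sqrt{c_2})\sqrt T+T^{1/4}\bigr).
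\]
The implied constant does not depend on $c_1$ or $c_2$. Choose $c_1$ small, and then $c_2$ small. Comparing with \eqref{eq:learner} shows that the expected regret in the second run is $\Omega(\sqrt T)$. \qed

\subsection{Proof of Theorem~\ref{thm:log} (The Squared Logarithm)}\label{app:log}

\textbf{Construction.} Use \eqref{eq:noise} with $e_t=\sigma\epsilon_t$, where the $\epsilon_t$ are independent uniform signs. Let $\varrho(x)=\cos^2(\pi x/2)$ on $[-1,1]$ and $\varrho=0$ elsewhere. This is a centered $C^1$ density with Fisher information $\pi^2$. Put $N=\lfloor\frac14\log_2T\rfloor$. Draw $\theta_1,\dots,\theta_N$ independently, with $2^k\theta_k$ having density $\varrho$. Fix $f\in\mathbb R^m$ and an index $i$ such that the $i$th entry of the filter $Uf$ is nonzero.

The comparator is $K_S$ with $S=fa^\tr\sum_{k=1}^N\theta_kq^k$. Since $|\theta_k|\le2^{-k}$, it belongs to $\cK_\kappa(P)$ for a $\kappa$ independent of $T$. Its penalized variables are
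\[
o^\theta_t=(EWae)_t+\Phi_t\theta,
\]
where the $k$th column of $\Phi_t$ is $(q^kUfe)_t$. Use the costs $\|o-r_t\|^2$ with $r_t=o^\theta_t+\sigma\omega_t$, where all coordinates of all $\omega_t$ are independent with density $\varrho$. For small $\sigma$, the disturbances and references have norm at most one. The noise $\omega_t$ is centered and independent of $(o_t,o_t^\theta)$, so
\begin{equation}\label{eq:bayes}
\EE\,\Reg_T(K_S)=\sum_{t=1}^T\EE\|o_t-o^\theta_t\|^2 .
\end{equation}

\textbf{One round.} We use the van Trees argument \cite{GL95}. Condition on $e$ and on the learner's seed. Let $\varphi_t^\tr$ be the $i$th row of $\Phi_t$. The $i$th coordinate of $o_t-(EWae)_t$ is a bounded function $s$ of $r_1,\dots,r_{t-1}$. The joint density $\mathsf p$ of $(\theta,r_1,\dots,r_{t-1})$ is $C^1$ with compact support. Its score $\nabla_\theta\log\mathsf p$ is a sum of independent centered terms, with covariance
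\[
J_t=\pi^2\operatorname{diag}(4,\dots,4^N)+\frac{\pi^2}{\sigma^2}\sum_{l<t}\Phi_l^\tr\Phi_l .
\]
Integration by parts in $\theta$ gives
\[
\EE\bigl[(s-\varphi_t^\tr\theta)\,\varphi_t^\tr\nabla_\theta\log\mathsf p\bigr]=\|\varphi_t\|^2 .
\]
By the Cauchy--Schwarz inequality, the conditional mean of $(s-\varphi_t^\tr\theta)^2$ is at least $\|\varphi_t\|^2/\|J_t\|$. Averaging and applying the same inequality again,
\begin{equation}\label{eq:round}
\EE\|o_t-o_t^\theta\|^2\ge\EE\frac{\|\varphi_t\|^2}{\|J_t\|}\ge\frac{(\EE\|\varphi_t\|)^2}{\EE\|J_t\|}.
\end{equation}

\textbf{Summing.} Let $T$ be large and $\sqrt T\le t\le T$. Each entry of $\varphi_t$ is $O(1)$ and has variance $\Omega(1)$. Thus $\|\varphi_t\|^2=O(N)$ and $\EE\|\varphi_t\|^2=\Omega(N)$, which imply $\EE\|\varphi_t\|=\Omega(\sqrt N)$.

Since $Uf$ is causal and stable, the norm of $\sum_{l<t}\Phi_l^\tr\Phi_l$ is at most a constant times the norm of the Gram matrix of $qe,\dots,q^Ne$ on $[1,t-1]$. The diagonal entries of that matrix are at most $\sigma^2t$. Its off-diagonal entries have second moment at most $\sigma^4t$. Hence
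\[
\EE\|J_t\|=O(4^N+t+N\sqrt t)=O(t).
\]
By \eqref{eq:bayes} and \eqref{eq:round}, the expected regret is at least $\sum_{\sqrt T\le t\le T}\Omega(N/t)=\Omega(\log^2T)$. \qed

\end{document}
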